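# The Minimax Rate of Brownian Bridge Approximation for Conditional Empirical Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how closely the kernel and nearest-neighbor conditional empirical processes at a fixed point can be coupled with their limiting Brownian bridge. Over Hölder classes of distributions, and under mild conditions on the kernel, the minimax expected uniform error is, up to constants, $N^{-1/2}\log N$ plus an explicit function of the bandwidth. This holds whenever the bandwidth tends to zero and the effective sample size $N$ tends to infinity. The bandwidth term takes three forms, according as the Hölder exponent in the response is below, equal to, or above $1/2$.

*AMS subject classifications:* Primary 60F17; Secondary 62G30.

*Key words and phrases:* conditional distribution, Brownian bridge, Hungarian construction, minimax rate.

## 1. Introduction

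We find the exact order of the error made when a conditional empirical process at a fixed point is replaced by its limit, a time-transformed Brownian bridge. The error has two parts. One is the rate of Komlós, Major, and Tusnády [13] for the effective sample size. The other arises because the observations are drawn near the point rather than at it.

The kernel estimator goes back to Nadaraya [16] and Watson [22], and the nearest-neighbor (NN) estimator to Stone [19] and Yang [23]. Stute [20] proved weak convergence of a conditional empirical process, and Horváth and Yandell [10] obtained rates for both estimators. Einmahl and Mason [4] proved strong approximations and compact laws of the iterated logarithm for general local processes. Portier [17] proved weak convergence of NN processes indexed by functions.

Let $(Y_i,X_i)$, $1\le i\le n$, be independent copies of $(Y,X)\in\mathbf R\times\mathbf R^d$, and let $m(y\mid u)=P\{Y\le y\mid X=u\}$. Fix a point $x$, a kernel $K$, and bandwidths $a=a_n$, and put $N=na^d$. Both estimators of $m(y\mid x)$ have the form $\sum K_i\mathbf 1\{Y_i\le y\}/\sum K_i$. The kernel estimator $m_n$ uses $K_i=K((x-X_i)/a)$. The NN estimator $k_n$, defined for $d=1$, uses $K_i=K((G_n(x)-G_n(X_i))/a)$. Here $G$ is the distribution function of $X$ and $G_n$ is its empirical version. As in [10], we study

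$$\beta_n(y)=N^{1/2}\big(m_n(y\mid x)-m_{(n)}(y\mid x)\big),\qquad \gamma_n(y)=N^{1/2}\big(k_n(y\mid x)-k_{(n)}(y\mid x)\big),$$

where

$$m_{(n)}(y\mid x)=\frac{E\,K((x-X)/a)\mathbf 1\{Y\le y\}}{E\,K((x-X)/a)},\qquad k_{(n)}(y\mid x)=\frac1a E\,K\Big(\frac{G(x)-G(X)}a\Big)\mathbf 1\{Y\le y\}.$$

If all $K_i$ vanish, the process is set equal to zero. Let $\zeta_n$ denote either process. For a Brownian bridge $B$ put

$$\Delta_n(B)=\sup_y|\zeta_n(y)-\sigma B(m(y\mid x))|.$$

Here $\sigma^2=\int K^2/g(x)$ for $\beta_n$, with $g$ the density of $X$, and $\sigma^2=\int K^2$ for $\gamma_n$.

Theorems 3.1 and 4.1 of [10] assume $d=1$, bounded first derivatives in the covariate, $a\log n\to0$, and $na^3(\log n)^{-6}\to\infty$. They give bridges such that, with probability $1-O(n^{-2})$,

$$\Delta_n(B_n)\le C\big((a\log n)^{1/2}+n^{-1/6}a^{-1/2}\log n\big).\tag{1.1}$$

To describe our results, write $f(J)=f(y')-f(y)$ for an interval $J=(y,y']$, $-\infty\le y<y'\le\infty$. Let $s>0$ and $0\le\tau<1$. We consider laws for which $g$ is bounded, $g(x)>0$, $m(\cdot\mid x)$ is continuous, and, for $u$ near $x$ and all $J$,

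$$|g(u)-g(x)|\le M|u-x|^s,\qquad |m(J\mid u)-m(J\mid x)|\le M|u-x|^s\,m(J\mid x)^\tau,$$

with $0^0=1$. The kernel is a bounded probability density. It satisfies decay conditions in the case of $\beta_n$, and has compact support and bounded variation in the case of $\gamma_n$. Our main result, Theorem 6.1, states that if $a\to0$ and $N\to\infty$, then for both processes

$$\sup_{\text{laws}}\ \inf_B E\Delta_n(B)\asymp\frac{\log N}{N^{1/2}}+\begin{cases}a^{s/(2-2\tau)}(\log(1/a))^{1/2},&\tau<1/2,\\ a^s\log(1/a),&\tau=1/2,\\ a^s,&\tau>1/2.\end{cases}\tag{1.2}$$

The upper bounds hold with exponential tails, and the first term is a lower bound for every individual law.

The setting of [10] corresponds to $s=1$, $\tau=0$. There we replace $n^{-1/6}$ in (1.1) by $n^{-1/2}$, and for $a=n^{-\alpha}$, $0<\alpha<1$, the resulting bound is of optimal order over the class. Smoother laws give more. For a nondegenerate bivariate normal law, an even kernel with compact support, and $a=n^{-1/5}$, the best expected error for $\beta_n$ has exact order $n^{-2/5}\log n$, whereas (1.1) gives $n^{-1/15}\log n$.

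Several related approximations are known. Extending Rio [18], Cattaneo and Yu [3] obtain the rate $N^{-1/(d+2)}$, up to logarithms, for kernel-weighted residual processes. Cattaneo, Masini, and Underwood [2] apply Yurinskii's coupling to conditional distribution estimators. For regression with $d=1$, Tusnády's theorem [21] contributes an error $N^{-1/2}(\log n)^2$ (cf. Mack and Silverman [14]). These results are uniform in $x$, and their Gaussian processes have covariances depending on $n$.

Horváth, Kokoszka, and Steinebach [9] reach the rate of [13] for i.i.d. weights independent of an i.i.d. sample. Falk, Hüsler, and Reiss [5, Theorem 3.5.2] and Bugni, Canay, and Kim [1] compare the responses of the $k$ nearest neighbors with an i.i.d. sample in total variation. With [13] this gives the rate $k^{-1/2}\log k$ for equal weights, but the bound on the exceptional probability does not tend to zero for the usual choice $k\asymp n^{4/(d+4)}$. We know of no earlier determination of the bandwidth term in (1.2).

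Our results concern a fixed $x$, and a separate bridge is constructed for each $n$. Section 2 collects tools. Section 3 approximates weighted empirical processes of non-identically distributed observations. Sections 4 and 5 apply this to $\beta_n$ and $\gamma_n$, and Section 6 proves the lower bounds.

We write $\|\cdot\|$ for the supremum norm and $c,C$ for positive constants that may change at each occurrence. For $z\ge1$, the notation $\xi\lesssim_z u$ means $P\{\xi>Cu\}\le Ce^{-z}$. The probability space is assumed to carry as many auxiliary independent random variables as we need.

## 2. Preliminaries

Put $q=1/(1-\tau)$ and $p=\min(q,2)$. For distribution functions $H'$ and $H$, with $H$ continuous, let

$$D_\tau(H',H)=1\wedge\inf\{\delta\ge0:\ |H'(J)-H(J)|\le\delta H(J)^\tau\text{ for all }J\}.$$

Then $\|H'-H\|\le D_\tau(H',H)$. For $0<\epsilon\le1$, $z\ge1$, and $\ell=1+\log(1/\epsilon)$, define

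$$\rho(\epsilon,z)=\begin{cases}\epsilon^{q/2}(\ell+z)^{1/2},&\tau<1/2,\\ \epsilon\,\ell^{1/2}(\ell+z)^{1/2},&\tau=1/2,\\ \epsilon z^{1/2},&\tau>1/2,\end{cases}\qquad\rho(\epsilon)=\rho(\epsilon,1).$$

This function increases in $\epsilon$, and $\rho(1\wedge A\epsilon,z)\le A\rho(\epsilon,z)$ for $A\ge1$. Moreover,

$$\epsilon^{p/2}z^{1/2}\le\rho(\epsilon,z)\le z^{1/2}\rho(\epsilon),\qquad \epsilon^{q/2}(\ell+z)^{1/2}\le C\rho(\epsilon,z).\tag{2.1}$$

Let $\mathcal D_j$ be the partition of $(0,1]$ into $2^j$ left-open intervals of equal length. The left and right halves of an interval $I$ are $I'$ and $I''$, and its length is $|I|$. The standard normal distribution function is $\Phi$. All constants in the rest of this section are absolute.

The first result follows from Theorem 1 of Feller [6].

**THEOREM A.** *Let $\xi$ be a finite sum of independent centered variables bounded by one in absolute value, and let $\omega^2=E\xi^2$. If $t\ge0$ and $1+t\le c\omega$, then*

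$$\Big|\log\frac{P\{\xi>\omega t\}}{1-\Phi(t)}\Big|\le C(1+t)^3/\omega.$$

The second is Talagrand's inequality in the form given by Klein and Rio [12].

**THEOREM B.** *Let $\xi_1,\dots,\xi_n$ be independent centered processes on a countable index set, with $|\xi_i(t)|\le b$ and $\sum_iE\xi_i(t)^2\le v$ for all $t$. Then $\Xi=\|\sum\xi_i\|$ satisfies*

$$\Xi\lesssim_z E\Xi+(vz)^{1/2}+bz.$$

If the index set has $r\ge2$ elements, Bernstein's inequality gives

$$E\Xi\le C\big((v\log r)^{1/2}+b\log r\big).\tag{2.2}$$

Theorem B and (2.2) hold with $b=0$ for centered Gaussian processes with variances at most $v$. For these facts, symmetrization, and Dudley's entropy bound, see [7, Chaps. 2 and 3].

The next lemma is a quantile inequality of a familiar kind (cf. Mason and Zhou [15]).

**LEMMA 2.1.** *Let $\xi$ be a finite sum of independent centered variables bounded by $b$ in absolute value, with variance $\omega^2$ and distribution function $F$. Let $U$ be uniform on $(0,1)$ and independent of $\xi$. Then $Z=\Phi^{-1}((1-U)F(\xi-)+UF(\xi))$ is standard normal and*

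$$|\xi-\omega Z|\le Cb(1+Z^2)\quad a.s.$$

*Proof.* It is standard that $Z$ is normal and $\xi=F^{-1}(\Phi(Z))$ a.s. We may take $b=1$ and $\omega>0$. Replacing $(\xi,U)$ by $(-\xi,1-U)$ changes the sign of $Z$, so it suffices to show that

$$F\big(\omega u+C(1+|u|)^2\big)\ge\Phi(u),\qquad u\in\mathbf R.\tag{2.3}$$

For $t\ge0$, the derivative of $-\log(1-\Phi)$ is at least $c(1+t)$ on $[(t-1)/2,\infty)$. Hence Theorem A, applied to $\xi$ and $-\xi$, yields $c_0,C_0$ such that

$$|\Phi^{-1}(F(\omega t))-t|\le C_0(1+|t|)^2/\omega\qquad\text{if }1+|t|\le c_0\omega.$$

Let $A=\max(4C_0,2/c_0)$. If $\omega\ge A(1+|u|)$, take $t=u+4C_0(1+|u|)^2/\omega$. Then $1+|t|\le2(1+|u|)\le c_0\omega$, and (2.3) follows.

If $\omega<A(1+|u|)$, put $z=2(1+|u|)^2$. Bernstein's inequality gives $P\{\xi>C(\omega z^{1/2}+z)\}\le e^{-z}\le1-\Phi(u)$. Since $\omega z^{1/2}+\omega|u|\le Cz$, we again obtain (2.3). ∎

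Now let $Y_1,\dots,Y_n$ be independent with arbitrary distribution functions $H_i$, let $w_i$ be constants with $|w_i|\le b$, and put

$$S(y)=\sum_iw_i\big(\mathbf 1\{Y_i\le y\}-H_i(y)\big).\tag{2.4}$$

**LEMMA 2.2.** *If $\sum w_i^2H_i$ varies by at most $v$ on an interval $T$ of any type, then*

$$\sup_{y,y'\in T}|S(y)-S(y')|\lesssim_z(vz)^{1/2}+bz.$$

*Proof.* Let $T_0$ be the union of the intervals $(y,y']$ with $y,y'\in T$. Then $\sum w_i^2P\{Y_i\in T_0\}\le v$. Symmetrize, condition on the $Y_i$, and apply Doob's inequality to the randomly signed weights of the points in $T_0$, taken in the order of these points. This bounds the expected supremum by $Cv^{1/2}$. Theorem B completes the proof. ∎

## 3. Weighted Empirical Processes

We approximate (2.4) by a single bridge when the $H_i$ are close, on average, to a continuous distribution function $H$. Put $\delta_i=D_\tau(H_i,H)$. We assume that, for some $b,\epsilon\in(0,1]$,

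$$\sum_iw_i^2=1,\qquad\max_i|w_i|\le b,\qquad\sum_iw_i^2\delta_i^q\le\epsilon^q.\tag{3.1}$$

Constants in this section depend only on $\tau$, and $L=\log(1/b)+z$.

**THEOREM 3.1.** *If (3.1) holds, there is a Brownian bridge $B$, not depending on $b$, $\epsilon$, or $z$, such that for all $z\ge1$*

$$P\{\|S-B\circ H\|>C(bL+\rho(\epsilon,z))\}\le Ce^{-z}.$$

The proof adapts the dyadic scheme of [13]. We first smooth each $H_i$ at its own scale. Let $\theta_{ij}=1\wedge\delta_i2^{j(1-\tau)}$.

**LEMMA 3.1.** *Assume (3.1). There are independent variables $U_i$ whose distribution functions $Q_i$ have densities between $1/2$ and $3/2$ on $[0,1]$, with the following properties. If $\kappa_{iI}=(Q_i(I')-Q_i(I''))/Q_i(I)$, then*

$$|Q_i(I)/|I|-1|\le\theta_{ij},\qquad|\kappa_{iI}|\le\tfrac12\wedge4\theta_{ij}\qquad(I\in\mathcal D_j),\tag{3.2}$$

$$\sum_j\max_{I\in\mathcal D_j}|\kappa_{iI}|\le C.\tag{3.3}$$

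*The process $S^*(t)=\sum w_i(\mathbf 1\{U_i\le t\}-Q_i(t))$ satisfies*

$$\|S-S^*\circ H\|\lesssim_z bL+\rho(\epsilon,z).\tag{3.4}$$

*Proof.* Let $j_i$ be the largest integer $j\ge0$ with $\delta_i2^{j(1-\tau)}\le1/2$. Set $j_i=0$ if there is no such integer or if $\delta_i=0$. Let $y_t$ be the $t$-quantile of $H$, with $y_0=-\infty$ and $y_1=\infty$. Define $Q_i(t)=H_i(y_t)$ at the multiples of $2^{-j_i}$, and interpolate linearly.

If $j_i=0$, then $Q_i$ is the identity and (3.2), (3.3) are trivial. Otherwise, for $I\in\mathcal D_j$ with $j\le j_i$,

$$|Q_i(I)-|I||\le\delta_i|I|^\tau=\theta_{ij}|I|\le|I|/2.$$

This gives the density bounds, and hence $|\kappa_{iI}|\le1/2$. It also gives $|\kappa_{iI}|\le4\delta_i2^{j(1-\tau)}$ for $j<j_i$. For $j\ge j_i$ we have $\kappa_{iI}=0$, and for $j>j_i$ we have $\theta_{ij}>1/2$. Thus (3.2) and (3.3) hold.

If $\delta_i>0$, monotonicity and the maximality of $j_i$ give

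$$\|H_i-Q_i\circ H\|\le\tfrac32\,2^{-j_i}\le C\delta_i^q.$$

If $\delta_i=0$, the left side vanishes.

Choose independent uniform variables $V_i$ with $Y_i=H_i^{-1}(V_i)$, and set $U_i=Q_i^{-1}(V_i)$. For fixed $y$, the difference $S(y)-S^*(H(y))$ is a sum of independent centered variables bounded by $2b$, with total variance at most $C\epsilon^q$.

Put $v=\max(\epsilon^q,b^2)$. Split $\mathbf R$ into at most $3/v$ intervals on which $\sum w_i^2(H_i+Q_i\circ H)$ varies by at most $v$. On each, apply Bernstein's inequality at one point and Lemma 2.2 to both $S$ and $S^*\circ H$, with $z'=z+\log(1/v)$ in place of $z$. A union bound gives

$$\|S-S^*\circ H\|\lesssim_z(vz')^{1/2}+bz'.$$

Since $z'\le\min(2L,q\ell+z)$, (3.4) follows from (2.1). ∎

*Proof of Theorem 3.1.* By Lemma 3.1 it is enough to approximate $S^*$.

*Step 1: construction of the bridge.* For a dyadic interval $I$ we have $S^*(I')-S^*(I'')=\xi_I+R_I$, where

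$$\xi_I=\sum_iw_i(\mathbf 1_{I'}-\mathbf 1_{I''}-\kappa_{iI}\mathbf 1_I)(U_i),\qquad R_I=\sum_iw_i\kappa_{iI}\big(\mathbf 1_I(U_i)-Q_i(I)\big).$$

Attach an auxiliary uniform variable to each dyadic interval. Let $\mathcal A_j$ be generated by the indicators $\mathbf 1_I(U_i)$, $I\in\mathcal D_j$, and the auxiliary variables of levels less than $j$. Given $\mathcal A_j$, the $\xi_I$, $I\in\mathcal D_j$, are independent. Each is a sum of independent centered variables bounded by $2b$, with variance

$$\omega_I^2=\sum_iw_i^2(1-\kappa_{iI}^2)\mathbf 1_I(U_i).$$

Lemma 2.1, applied conditionally, gives variables $Z_I$ with

$$|\xi_I-\omega_IZ_I|\le Cb(1+Z_I^2).\tag{3.5}$$

The $Z_I$, $I\in\mathcal D_j$, are $\mathcal A_{j+1}$-measurable and, given $\mathcal A_j$, independent standard normal. Hence all the $Z_I$ are independent.

Let $\Lambda_I$ be the tent function of height one on $I$. The Lévy–Ciesielski series

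$$B=\tfrac12\sum_I|I|^{1/2}Z_I\Lambda_I$$

defines a Brownian bridge. At dyadic points, $S^*=\frac12\sum_I(\xi_I+R_I)\Lambda_I$.

*Step 2: reduction to a grid.* Fix $z$. Let $j^*$ be the least integer $j\ge0$ with $2^{-j}\le b^2L$, and put $z'=z+j^*\le CL$. By Lemma 2.2 and its Brownian counterpart, used with $z'$, the largest oscillation of $S^*$ or $B$ on an interval of $\mathcal D_{j^*}$ is $\lesssim_z bL$. We may therefore assume that $j^*\ge1$, so that $2^{j^*}\le2/(b^2L)$, and consider only the $2^{j^*}$ multiples $t$ of $2^{-j^*}$ in $(0,1]$.

Let $I_j\in\mathcal D_j$ contain $t$, and put $\bar\omega_I^2=E\omega_I^2\ge3|I|/8$. Then $2(S^*(t)-B(t))=E_1(t)+E_2(t)+E_3(t)$, where

$$E_1(t)=\sum_{j<j^*}\Lambda_{I_j}(t)(\xi_{I_j}-\bar\omega_{I_j}Z_{I_j}),$$

$$E_2(t)=\sum_{j<j^*}\Lambda_{I_j}(t)(\bar\omega_{I_j}-2^{-j/2})Z_{I_j},\qquad E_3(t)=\sum_{j<j^*}\Lambda_{I_j}(t)R_{I_j}.$$

Because the $I_j$ are nested, all real numbers $\alpha_j$ satisfy

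$$E\Big(\sum_j\alpha_j2^{j/2}\mathbf 1_{I_j}(U_i)\Big)^2\le\frac32\sum_{j,l}|\alpha_j\alpha_l|2^{-|j-l|/2}\le C\sum_j\alpha_j^2.\tag{3.6}$$

*Step 3: the term $E_1$.* Put

$$\Xi^2=\sum_{j<j^*}2^j(\omega_{I_j}^2-\bar\omega_{I_j}^2)^2,\qquad\Gamma^2=\sum_{j<j^*}Z_{I_j}^2.$$

Using (3.5) and $|\omega_I-\bar\omega_I|\le|\omega_I^2-\bar\omega_I^2|/\bar\omega_I$, we get

$$|E_1(t)|\le Cb(j^*+\Gamma^2)+C\,\Xi\,\Gamma.$$

The chi-square variable $\Gamma^2$ is $\lesssim_{z'}L$. The variable $\Xi$ is the supremum, over unit vectors $\alpha$, of the centered sum of the independent terms

$$w_i^2\sum_{j<j^*}\alpha_j2^{j/2}(1-\kappa_{iI_j}^2)\mathbf 1_{I_j}(U_i),\qquad 1\le i\le n.$$

These terms are bounded by $b^22^{j^*/2}\le CbL^{-1/2}$. By (3.6), their variances add up to at most $C\sum w_i^4\le Cb^2$. Also $E\Xi^2\le Cj^*b^2$. Theorem B therefore gives $\Xi\lesssim_{z'}bL^{1/2}$. A union bound over the grid yields

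$$\max_t|E_1(t)|\lesssim_z bL.\tag{3.7}$$

*Step 4: the terms $E_2$ and $E_3$.* Put $v_j=2^{-j}\sum_iw_i^2\theta_{ij}^2$, so that $v_j\le2^{-j}$. By (3.2) and the Cauchy–Schwarz inequality,

$$|\bar\omega_I-2^{-j/2}|\le C2^{-j/2}\sum_iw_i^2\theta_{ij}\le Cv_j^{1/2},\qquad I\in\mathcal D_j.$$

Thus the contribution of any set of levels to $E_2(t)$ has variance at most $C\sum v_j$, summed over those levels. The same holds for $E_3(t)$, by (3.2) and (3.6). By (3.3), each such contribution to $E_3(t)$ is a sum of $n$ independent centered variables bounded by $Cb$.

Group the levels into blocks $2^r\le j+1<2^{r+1}$, and let $u_r$ be the sum of the $v_j$ over the $r$th block. The contribution of this block is piecewise linear in $t$, with at most $2^{2^{r+1}}$ knots. By (2.2), its expected supremum is at most $C((2^ru_r)^{1/2}+b2^r)$. Only blocks with $2^r\le j^*$ occur. Theorem B and its Gaussian version now give

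$$\max_t\big(|E_2(t)|+|E_3(t)|\big)\lesssim_z\sum_r(2^ru_r)^{1/2}+\Big(z\sum_jv_j\Big)^{1/2}+bL.\tag{3.8}$$

If $\tau\ge1/2$, then $q\ge2$, so $\sum w_i^2\delta_i^2\le\epsilon^2$ and $v_j\le\epsilon^22^{j(1-2\tau)}$. For $\tau>1/2$, the first two terms in (3.8) are therefore at most $C\epsilon z^{1/2}$, as required.

For $\tau=1/2$ we get $\sum v_j\le\sum\min(\epsilon^2,2^{-j})\le C\epsilon^2\ell$. For $\tau<1/2$, splitting the sum at $2^{-j}=\delta_i^q$ gives $\sum_j2^{-j}\theta_{ij}^2\le C\delta_i^q$, and hence $\sum v_j\le C\epsilon^q$. In these two cases the blocks with $2^r\le6\ell$ contribute at most $C(\ell\sum v_j)^{1/2}$ to the first term in (3.8). Since $u_r\le4\cdot2^{-2^r}$, the other blocks contribute at most $C2^{-3\ell/2}\le C\epsilon$.

So the right side of (3.8) is always at most $C(\rho(\epsilon,z)+bL)$. Together with (3.7), this proves the theorem. ∎

## 4. Kernel Type Estimator

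Fix $s>0$, $0\le\tau<1$, and $M\ge1$. Our conditions on the distribution are that, for all $u$,

$$g(u)\le M,\qquad g(x)\ge1/M,\tag{4.1}$$

$$|g(u)-g(x)|\le M|u-x|^s,\tag{4.2}$$

$$m(\cdot\mid x)\text{ is continuous},\qquad D_\tau(m(\cdot\mid u),m(\cdot\mid x))\le M|u-x|^s.\tag{4.3}$$

At the cost of increasing $M$, it is enough to check (4.2) and (4.3) near $x$. For the kernel and the bandwidth we assume that

$$K\text{ is a bounded probability density on }\mathbf R^d,\tag{4.4}$$

$$\int|v|^sK(v)\,dv+\int|v|^{sq}K^2(v)\,dv<\infty,\tag{4.5}$$

$$\sup_v|v|^{sq}K^2(v)<\infty\quad\text{if }\tau\ge1/2,\tag{4.6}$$

and

$$a\to0,\qquad N\to\infty.\tag{4.7}$$

**THEOREM 4.1.** *If (4.1)–(4.7) hold, there are Brownian bridges $B_n$ such that, for $n\ge n_0$ and all $z\ge1$,*

$$P\Big\{\sup_y|\beta_n(y)-\sigma B_n(m(y\mid x))|>C\Big(\frac{\log N+z}{N^{1/2}}+\rho(a^s,z)\Big)\Big\}\le Ce^{-z}.\tag{4.8}$$

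*In particular, $E\Delta_n(B_n)\le C(N^{-1/2}\log N+\rho(a^s))$. The constants $C$ and $n_0$ depend only on $d,s,\tau,M,K$, and the bandwidth sequence.*

Taking $z=2\log n$ gives a statement of the same form as (1.1).

**COROLLARY 4.1.** *If (4.1)–(4.7) hold with $d=s=1$ and $\tau=0$, then for $n\ge n_0$*

$$P\big\{\Delta_n(B_n)>C\big((a\log n)^{1/2}+(na)^{-1/2}\log n\big)\big\}\le Cn^{-2}.$$

These hypotheses follow from those of [10, Theorem 3.1], except for $\int|v|K(v)\,dv<\infty$. That condition is not listed in [10], but it underlies the estimates (3.11) and (3.12) there.

For even kernels only second differences matter. A similar cancellation is used in [5]. Write $h(J,u)=g(u)m(J\mid u)$.

**COROLLARY 4.2.** *Let $K$ be even and $m(\cdot\mid x)$ continuous. Then Theorem 4.1 remains true if (4.2) and (4.3) are replaced by the condition that, for all $J$ and $|v|\le1/M$,*

$$|h(J,x+v)+h(J,x-v)-2h(J,x)|\le M|v|^sm(J\mid x)^\tau.\tag{4.9}$$

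*Proof.* Reflect each $X_i$ about $x$ with probability $1/2$, independently. This leaves $\beta_n$, $g(x)$, and $m(\cdot\mid x)$ unchanged. It replaces $h(J,u)$ by $\tilde h(J,u)=\frac12(h(J,u)+h(J,2x-u))$. The new law satisfies (4.2), by (4.9) with $J=\mathbf R$. It satisfies (4.3) because

$$\tilde g(u)\big(\tilde m(J\mid u)-m(J\mid x)\big)=\tilde h(J,u)-h(J,x)-(\tilde g(u)-g(x))m(J\mid x).$$

Now apply Theorem 4.1 with a larger $M$. ∎

For example, suppose that $(Y,X)$ has a density $f(y,u)$ whose second derivatives in $u$ are bounded, for $u$ near $x$, by $\phi(y)f(y,x)$. If $\int\phi^q\,dm(\cdot\mid x)<\infty$ for some $q>2$, Hölder's inequality gives (4.9) with $s=2$ and $\tau=1-1/q>1/2$. Corollary 4.2 then gives the expected error $O(N^{-1/2}\log N+a^2)$. All nondegenerate normal laws are of this kind.

To prove Theorem 4.1 we condition on the covariates. Put $H=m(\cdot\mid x)$, $H_i=m(\cdot\mid X_i)$, $\mu=m_{(n)}(\cdot\mid x)$, and

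$$T_r=\sum_iK_i^r,\qquad t_r=g(x)\int K^r,\qquad w_i=K_iT_2^{-1/2}.$$

Then $\sigma=t_2^{1/2}/t_1$. With $S$ as in (2.4),

$$\beta_n=\hat\sigma S+A_n,\qquad\hat\sigma=\frac{(NT_2)^{1/2}}{T_1},\qquad A_n=\frac{N^{1/2}}{T_1}\sum_iK_i(H_i-\mu).\tag{4.10}$$

All terms are taken to be zero when $T_1=0$. Both $\|\beta_n\|$ and $\|A_n\|$ are at most $N^{1/2}$.

**LEMMA 4.1.** *Assume (4.1)–(4.7), and let $\epsilon=a^s$. For $n\ge n_0$ and $1\le z\le cN$, the following hold outside an event of probability at most $Ce^{-z}$:*

$$|T_r/N-t_r|\le C\big(\epsilon+(z/N)^{1/2}\big)\le t_r/2,\qquad r=1,2,\tag{4.11}$$

$$\sum_iw_i^2\delta_i^q\le C\big(\epsilon^q+\mathbf 1\{\tau<1/2\}\,z/N\big),\tag{4.12}$$

$$\|A_n\|\le C\big(\epsilon^{p/2}z^{1/2}+zN^{-1/2}\big).\tag{4.13}$$

*Proof.* A change of variables gives

$$|ET_r-Nt_r|\le CN\epsilon,\qquad nEK_1\delta_1\le CN\epsilon,\qquad nEK_1^2\delta_1^l\le CN\epsilon^l\quad(l=p,q).\tag{4.14}$$

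Bernstein's inequality gives $|T_r-ET_r|\lesssim_z(Nz)^{1/2}$, and (4.11) follows if $c$ is small. The variables $K_i^2\delta_i^q$ are bounded by $C$, and by $C\epsilon^q$ when $\tau\ge1/2$. Another application of Bernstein's inequality gives (4.12).

Put $\psi_i=H_i-H$. Then $\mu-H=EK_1\psi_1/EK_1$, so $\|\mu-H\|\le C\epsilon$, and

$$\sum_iK_i(H_i-\mu)=\sum_i(K_i\psi_i-EK_i\psi_i)-(T_1-ET_1)(\mu-H).$$

The norm of the last term is $\lesssim_z\epsilon(Nz)^{1/2}$. To bound the first term we use

$$\psi_i(J)^2\le\delta_i^p\big(H_i(J)+H(J)\big).\tag{4.15}$$

This is immediate if $\delta_i=1$ or $\tau\ge1/2$. Otherwise it follows from

$$|\psi_i(J)|^q\,|\psi_i(J)|^{2-q}\le\delta_i^qH(J)^{\tau q}\big(H_i(J)+H(J)\big)^{2-q},$$

because $\tau q+2-q=1$.

Given the covariates, the process $\sum\pm K_i\psi_i$ with independent random signs is sub-Gaussian. Put $\Sigma=\sum K_i^2\delta_i^p$. By (4.15), the index set is covered by at most $1+2\Sigma/u^2$ balls of radius $u$ in the natural metric. Symmetrization, Dudley's bound, and (4.14) give

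$$E\Big\|\sum_i(K_i\psi_i-EK_i\psi_i)\Big\|\le CE\Sigma^{1/2}\le C(N\epsilon^p)^{1/2}.$$

The variance of this sum at each $y$ is at most $E\Sigma$. By Theorem B,

$$\Big\|\sum_iK_i(H_i-\mu)\Big\|\lesssim_z(N\epsilon^pz)^{1/2}+z.\tag{4.16}$$

Together with (4.11), this proves (4.13). ∎

*Proof of Theorem 4.1.* Apply Theorem 3.1 conditionally on $X_1,\dots,X_n$, using an independent bridge when $T_1=0$. The construction is measurable in the covariates. It therefore produces a Brownian bridge $B_n$ that is independent of them. By (4.10),

$$\beta_n-\sigma B_n\circ H=\hat\sigma(S-B_n\circ H)+(\hat\sigma-\sigma)B_n\circ H+A_n.\tag{4.17}$$

Let $z\le cN$, and suppose that (4.11)–(4.13) hold. Then $\hat\sigma\le C$ and $\max|w_i|\le CN^{-1/2}$. By Theorem 3.1 and (4.12), the norm of the first term in (4.17) is

$$\lesssim_z N^{-1/2}(\log N+z)+\rho(\epsilon,z)+\mathbf 1\{\tau<1/2\}\,\rho\big((z/N)^{1/q},z\big).$$

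The last summand is at most a constant times the first. Next, $|\hat\sigma-\sigma|\le C(\epsilon+(z/N)^{1/2})$ and $\|B_n\|\lesssim_z z^{1/2}$. With (4.13) and (2.1), this bounds the other two terms in (4.17) and proves (4.8).

If $z>cN$, then $\Delta_n(B_n)\le N^{1/2}+\sigma\|B_n\|\lesssim_z zN^{-1/2}$, so (4.8) holds again. Integrating (4.8) and using (2.1) gives the bound on the expectation. ∎

## 5. Nearest-Neighbor Type Estimator

In this section $d=1$. We assume that

$$G\text{ is continuous},\qquad0<G(x)<1,\tag{5.1}$$

$$m(\cdot\mid x)\text{ is continuous},\qquad D_\tau(m(\cdot\mid u),m(\cdot\mid x))\le M|G(u)-G(x)|^s\ \text{ for all }u,\tag{5.2}$$

and

$$K\text{ is a probability density of bounded variation vanishing outside }[-1,1].\tag{5.3}$$

Conditions (4.1)–(4.3) imply (5.1) and (5.2), with another $M$ and with $G(x)$ bounded away from 0 and 1. In contrast to [10], the kernel need not be differentiable.

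**THEOREM 5.1.** *If (5.1)–(5.3) and (4.7) hold, then (4.8) and the bound on $E\Delta_n(B_n)$ hold for $\gamma_n$, with $\sigma^2=\int K^2$. The constants may also depend on a lower bound for $G(x)(1-G(x))$. The bounds remain true when $G(x)=0$, provided that $K$ vanishes outside $[-1,0]$.*

In particular, Corollary 4.1 holds for $\gamma_n$ under these conditions with $s=1$ and $\tau=0$.

The reflection used in Corollary 4.2 changes ranks, and we do not claim that corollary for $\gamma_n$. It does have a counterpart for neighbors ranked by distance in $\mathbf R^d$. Suppose that (4.1) and (4.9) hold and $m(\cdot\mid x)$ is continuous. Averaging over spheres shows that the covariate $|X-x|$ satisfies (5.2) at the point 0 with exponent $s/d$. Taking $K=\mathbf 1_{[-1,0]}$ and $a=k/n$, with $k\to\infty$ and $k/n\to0$, we obtain the expected error $O(k^{-1/2}\log k+\rho((k/n)^{s/d}))$ for the ordinary $k$-NN estimator.

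The proof compares the rank weights with independent ones. Put

$$v_i=\frac{G(x)-G(X_i)}a,\qquad\hat v_i=\frac{G_n(x)-G_n(X_i)}a,\qquad K_i=K(\hat v_i),\qquad K_i^\circ=K(v_i).$$

**LEMMA 5.1.** *Under the conditions of Theorem 5.1, let $n\ge n_0$ and $1\le z\le cN$. Outside an event of probability at most $Ce^{-z}$, we have $K_i=0$ whenever $|v_i|>2$, and*

$$\sum_i|K_i-K_i^\circ|\le C(Nz)^{1/2}.$$

*Proof.* For large $n$, the $v_i$ have constant density $a$ on $[-3,3]$. Let

$$\nu(v)=\#\{l:v_l<v\}-\#\{l:v_l<0\}.$$

Almost surely, the numbers $N\hat v_i=\nu(v_i)$ are distinct integers. By Lemma 2.2, outside an event of the stated probability,

$$D:=\sup_{|v|\le2}|\nu(v)-Nv|\le C(Nz)^{1/2}\le N/2.$$

Since $\nu$ is monotone, $|v_i|>2$ then implies $|\hat v_i|\ge3/2$. For the other indices, $|\hat v_i-v_i|\le D/N$.

Hence $\sum|K_i-K_i^\circ|$ is at most the sum, over integers $j$, of the oscillations of $K$ on $[(j-D)/N,(j+D)/N]$. These intervals fall into at most $2D+1$ non-overlapping families. So the sum is at most $2D+1$ times the total variation of $K$.

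If $G(x)=0$, all $v_i$ are nonpositive, and the same argument applies on $[-2,0]$. ∎

*Proof of Theorem 5.1.* Use the notation of (4.10), now with $\mu=k_{(n)}(\cdot\mid x)$ and $t_r=\int K^r$. For large $n$ we have $nE(K_1^\circ)^r=Nt_r$ and $\mu=EK_1^\circ H_1/EK_1^\circ$. Also $\delta_i\le M|v_i|^s\epsilon$, where $\epsilon=a^s$. Thus the weights $K_i^\circ$ satisfy (4.14), and hence (4.16).

By Lemma 5.1 and Bernstein's inequality,

$$|T_r/N-t_r|\lesssim_z(z/N)^{1/2},\qquad1\le z\le cN.\tag{5.4}$$

Outside the exceptional event of that lemma, only indices with $|v_i|\le2$ contribute. For these, $\delta_i\le C\epsilon$ and $\|H_i-\mu\|\le C\epsilon$. This gives (4.12), and shows that replacing $K_i^\circ$ by $K_i$ changes the left side of (4.16) by at most $C\epsilon(Nz)^{1/2}$. So (4.11)–(4.13) hold, and the proof of Theorem 4.1 applies without change. ∎

## 6. Optimality of the Rates

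Let $\mathcal F$ be the class of laws satisfying (4.1)–(4.3) with given $s$, $\tau$, and $M\ge2^s$. Put

$$\lambda_n=N^{-1/2}\log N,\qquad\mathcal R_n=\sup_{\mathcal F}\inf_BE\Delta_n(B),$$

where the infimum is over all couplings of the sample with a Brownian bridge.

**THEOREM 6.1.** *Assume (4.7). For $\beta_n$ assume (4.4)–(4.6), and for $\gamma_n$ assume $d=1$ and (5.3). Then, for all large $n$,*

$$c\big(\lambda_n+\rho(a^s)\big)\le\mathcal R_n\le C\big(\lambda_n+\rho(a^s)\big).$$

Since $\Delta_n(B)\le N^{1/2}+\sigma\|B\|$, a threshold that is exceeded with probability $O(n^{-2})$, uniformly over $\mathcal F$, is at least $\mathcal R_n-O(1/n)$. Thus the threshold in Corollary 4.1 has optimal order over $\mathcal F$ when $a=n^{-\alpha}$, $0<\alpha<1$.

The laws that produce the term $\rho(a^s)$ will depend on $n$. The term $\lambda_n$ is present for every law.

**THEOREM 6.2.** *Under the conditions of Theorem 4.1, Corollary 4.2, or Theorem 5.1, every sequence of Brownian bridges satisfies*

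$$P\{\Delta_n(B_n)\ge\sigma^2\lambda_n/17\}\to1.$$

*Proof.* We use the monotonicity argument known for the ordinary empirical process (cf. Huang, Lin, Wang, and Pang [11]). Divide $\mathbf R$ into $r=\lceil16N/(\sigma^2\log N)\rceil$ intervals $J$ with $m(J\mid x)=1/r$. At least half of them have $\mu(J)\le2/r$. The estimators are nondecreasing in $y$, so on these intervals

$$\zeta_n(J)\ge-2N^{1/2}/r\ge-\sigma^2\lambda_n/8.$$

Up to a common term of order $O_P(1/r)$, the corresponding increments of the bridge are independent normal variables with variance $1/r$. With probability tending to one, their minimum is below $-(r^{-1}\log N)^{1/2}\sim-\sigma\lambda_n/4$. Hence $2\Delta_n(B_n)\ge(1/8-o(1))\sigma^2\lambda_n$. ∎

For Theorem 6.1 we need a time change that moves the law of the bridge as far as possible. At $\tau=1/2$, all dyadic scales must contribute. The use of a Riesz product for this purpose was suggested by Halász's method [8] in discrepancy theory.

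**LEMMA 6.1.** *For all small $\epsilon$ there are a distribution function $Q$ on $[0,1]$, with density between $1/2$ and $2$, and a functional $\Psi$, 1-Lipschitz in the supremum norm, such that*

$$|Q(J)-|J||\le\epsilon|J|^\tau\quad\text{for all intervals }J\subset[0,1],\tag{6.1}$$

$$E\Psi(B\circ Q)-E\Psi(B)\ge c_1\rho(\epsilon).\tag{6.2}$$

*Here $c_1>0$ depends only on $\tau$. If $\tau>1/2$, one can take $\Psi(f)=|f(1/4)|$.*

*Proof.* Let $r_j$ equal $1$ on the left half and $-1$ on the right half of each interval of $\mathcal D_{j-1}$. Write $B(t)=W(t)-tW(1)$, where $W$ is a Wiener process.

*The case $\tau>1/2$.* Take $Q'=1+\epsilon r_1$. Then (6.1) holds. The variances of $B(Q(1/4))$ and $B(1/4)$ are $(3+2\epsilon-\epsilon^2)/16$ and $3/16$, which gives (6.2).

*The case $\tau<1/2$.* Let $j$ be the least integer with $2^{-j}\le\epsilon^q$, and take $Q'=1+r_j/2$. Then

$$|Q(J)-|J||\le\min(|J|,2^{-j})\le\epsilon|J|^\tau.$$

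Let $\Psi(f)=\frac12\max_{I\in\mathcal D_j}f(I)$. The asymptotics of maxima of independent normal variables give, as $\epsilon\to0$,

$$2E\Psi(B\circ Q)\sim(3j2^{-j}\log2)^{1/2},\qquad2E\Psi(B)\sim(2j2^{-j}\log2)^{1/2}.$$

This proves (6.2).

*The case $\tau=1/2$.* Put $j_0=\lfloor2\log_2(1/\epsilon)\rfloor$ and $\alpha_j=c_0\epsilon2^{j/2}$, with $c_0$ a small absolute constant. Define

$$P_j=\prod_{l=1}^j(1+\alpha_lr_l),\qquad Q'=P_{j_0}.$$

For small $c_0$ we have $\sum_{j\le j_0}\alpha_j\le1/2$, so $P_0,\dots,P_{j_0}$ lie between $1/2$ and $2$. Moreover, $Q'-1=\sum_{j\le j_0}\alpha_jr_jP_{j-1}$, and $r_jP_{j-1}$ integrates to zero over each interval of $\mathcal D_{j-1}$. Therefore

$$|Q(J)-|J||\le4\sum_j\alpha_j\min(|J|,2^{-j})\le Cc_0\epsilon|J|^{1/2},$$

and (6.1) holds if $c_0$ is small.

We define functionals $\Psi_I$ recursively. For $I\in\mathcal D_{j_0+2}$, let $\Psi_I(f)$ be the value of $f$ at the right endpoint of $I$. For $I\in\mathcal D_j$, $j\le j_0+1$, let

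$$\Psi_I=\tfrac12(\Psi_{I'}+\Psi_{I''})+\tfrac14r_I\,|\Psi_{I''}-\Psi_{I'}|.$$

Here $r_I$ is the value of $r_j$ on $I$ if $1\le j\le j_0$, and $r_I=0$ otherwise. The right side is increasing in both $\Psi_{I'}$ and $\Psi_{I''}$, with slopes at least $1/4$. By induction, each $\Psi_I$ is monotone and positively homogeneous, and commutes with the addition of constants. In particular, it is 1-Lipschitz.

Write $\Psi_0=\Psi_{(0,1]}$. Unwinding the recursion, and using that $W\circ Q$ is centered, we get

$$E\Psi_0(W\circ Q)=\frac14\sum_{j=1}^{j_0}2^{-j}\sum_{I\in\mathcal D_j}r_I\,E|(\Psi_{I''}-\Psi_{I'})(W\circ Q)|.\tag{6.3}$$

The difference $\Psi_{I''}-\Psi_{I'}$ depends only on increments within $I$. Up to translation, this functional is the same for all $I\in\mathcal D_j$, and so is the restriction of $Q'/Q(I)$ to $I$. By Brownian scaling, the expectation on the right of (6.3) equals $\pi_jQ(I)^{1/2}$, with $\pi_j$ not depending on $I$. The same argument with $Q$ replaced by the identity shows that $E\Psi_0(W)=0$.

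We claim that $\pi_j\ge c$. Let $t_0$ be the midpoint of $I$. On $I$ we can write

$$W(Q(t))-W(Q(t_0))=Z\phi(t)+f_0(t),\qquad\phi(t)=\frac{Q(t)-Q(t_0)}{Q(I)^{1/2}},$$

where $Z=(W\circ Q)(I)/Q(I)^{1/2}$ is standard normal and independent of $f_0$. We have $\phi\le0$ on $I'$, $\phi\ge0$ on $I''$, and $\phi\ge Q(I)^{1/2}/16$ on the right half of $I''$. Hence the function $\chi(u)=(\Psi_{I''}-\Psi_{I'})(u\phi+f_0)$ increases with slope at least $Q(I)^{1/2}/64$. The claim follows from

$$2E|\chi(Z)|\ge E|\chi(Z)-\chi(-Z)|\ge Q(I)^{1/2}E|Z|/32.$$

Next,

$$\sum_{I\in\mathcal D_j}r_IQ(I)^{1/2}=\big(\sqrt{1+\alpha_j}-\sqrt{1-\alpha_j}\big)\sum_{I\in\mathcal D_{j-1}}(Q(I)/2)^{1/2}\ge c\,\alpha_j2^{j/2}.$$

So each level contributes at least $c\epsilon$ to (6.3), and $E\Psi_0(W\circ Q)\ge c\epsilon j_0$.

Finally, put $\Psi(f)=E\Psi_0(f+Z_0\cdot\mathrm{id})$, where the expectation is over an independent standard normal $Z_0$. Then $E\Psi(B)=E\Psi_0(W)=0$, whereas

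$$E\Psi(B\circ Q)\ge E\Psi_0(W\circ Q)-\|Q-\mathrm{id}\|\ge c\epsilon j_0-\epsilon.$$

This proves (6.2). ∎

*Proof of Theorem 6.1.* The upper bound follows from Theorems 4.1 and 5.1. Theorem 6.2, applied to one fixed law in $\mathcal F$, gives $\mathcal R_n\ge c\lambda_n$. It therefore suffices to prove that

$$\mathcal R_n\ge c\rho(a^s)-C\lambda_n.\tag{6.4}$$

Fix a small $\eta>0$. Below, constants $C$ do not depend on $\eta$, and $n$ is large in terms of $\eta$. Take $Q$ and $\Psi$ from Lemma 6.1 with $\epsilon=(\eta a)^s$. Let $X$ be uniform on the unit cube centered at $x$, and let

$$m(y\mid u)=y+\Big(1\wedge\frac{|u-x|}{\eta a}\Big)^s(Q(y)-y),\qquad0\le y\le1.$$

By (6.1), this law belongs to $\mathcal F$. Its conditional distribution at $x$ is uniform, but most of the observations that receive weight have conditional distribution $Q$.

Apply Theorem 3.1 conditionally on the covariates, now with $Q$ as the reference distribution function. This gives a bridge $B^*$, independent of the covariates, and by (4.10)

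$$\zeta_n=\sigma B^*\circ Q+A_n+R_n,\qquad R_n=\hat\sigma(S-B^*\circ Q)+(\hat\sigma-\sigma)B^*\circ Q.\tag{6.5}$$

We first bound $R_n$. Since $Q'\ge1/2$, we have $D_\tau(H_i,Q)\le2\epsilon\,\mathbf 1\{|X_i-x|<\eta a\}$. With probability at least $1-1/N$, at most $C\eta^dN$ of these indicators are nonzero. If also $T_2\ge Nt_2/2$, then

$$\sum_iw_i^2D_\tau(H_i,Q)^q\le C\eta^d\epsilon^q.$$

For the kernel estimator, (4.5) gives

$$|ET_r/N-t_r|\le C\int_{|v|\ge1/(2a)}K(v)\,dv=o(a^s).$$

For the NN estimator we have (5.4). In both cases, for $1\le z\le\log N$, we get $|\hat\sigma-\sigma|\lesssim_z(z/N)^{1/2}+o(a^s)$, and hence

$$\|R_n\|\lesssim_z\lambda_n+z^{1/2}\big(\rho(C\eta^{d/q}\epsilon)+o(a^s)\big).$$

We always have $\|R_n\|\le2N^{1/2}+\sigma\|B^*\|$, so the exceptional event at $z=\log N$ contributes $O(N^{-1/2})$ to the expectation. Thus

$$E\|R_n\|\le C\lambda_n+C\rho(C\eta^{d/q}\epsilon)+o(a^s).\tag{6.6}$$

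Next we show that

$$E\Psi(B^*\circ Q+A_n/\sigma)\ge E\Psi(B^*\circ Q)-o(\rho(\epsilon))-C\lambda_n.\tag{6.7}$$

By (4.13) and $\|A_n\|\le N^{1/2}$, we have $E\|A_n\|\le C(a^{sp/2}+N^{-1/2})$. If $\tau\le1/2$, then $a^{sp/2}=o(\rho(\epsilon))$, and (6.7) follows. If $\tau>1/2$, then $\Psi(f)=|f(1/4)|$. The variable $B^*(Q(1/4))$ is symmetric and independent of $A_n$, so adding $A_n(1/4)/\sigma$ cannot decrease its mean absolute value. Thus (6.7) holds in this case too.

Let $B$ be any Brownian bridge coupled with the sample. Since $\Psi$ is 1-Lipschitz, (6.2) and (6.5)–(6.7) give

$$E\Delta_n(B)\ge\sigma\big(E\Psi(\zeta_n/\sigma)-E\Psi(B)\big)\ge(\sigma c_1-o(1))\rho(\epsilon)-C\rho(C\eta^{d/q}\epsilon)-C\lambda_n.$$

For $0<\kappa\le1$ we have $\limsup_{\epsilon\to0}\rho(\kappa\epsilon)/\rho(\epsilon)\le\kappa^{1/2}$. We can therefore fix $\eta$ so small that the middle term is eventually at most $\sigma c_1\rho(\epsilon)/2$. Since $\rho(\epsilon)\ge\eta^s\rho(a^s)$, this proves (6.4) and the theorem. ∎
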